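# Exact Tail Law of Constant Learning-Rate Stochastic Gradient Descent at All Confidence Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with relative error tending to zero, the probability that stochastic gradient descent (SGD) with a small constant learning rate $\gamma$ misses a given convex region. The gradient noise has finite variance and regularly varying tails, and it may depend on the iterate. The answer is the sum of a Gaussian probability and the occupation measure of gradient flow after one large step. Under non-degeneracy conditions the formula is uniform over all convex sets, and hence over all confidence levels. It holds from any initialization after a burn-in, and it does not need strong convexity.

The large step must be drawn at a Gaussian perturbation of the minimizer. Drawing it at the minimizer gives wrong exponents in standard models. For logistic regression with independent $t_3$ covariates and nonzero coefficients, the polynomial part of the tail at a small tolerance $x$ has order $\gamma^{11/2}x^{-6}$, whereas Nagaev-type inequalities suggest $\gamma^2x^{-3}$. We also find the largest learning rate that meets a prescribed accuracy and confidence, including its constant.

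## 1 Introduction

Let $\theta^*$ minimize $G(\theta)=\mathbb E g(\theta,X)$ over $\mathbb R^d$. Given i.i.d. data $X_1,X_2,\dots$ and a fixed $\theta_0$, SGD with learning rate $\gamma$ is the recursion

$$\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},X_k),\qquad \Delta_k=\theta_k-\theta^*. \tag{1}$$

Both confidence regions and high-probability guarantees ask for the probability $\mathbb P(\Delta_n\notin D)$ that one run misses a convex set $D$.

Wei et al. [2025] give two estimates of this probability for strongly convex $G$. Their Berry–Esseen theorem approximates it by a Gaussian probability with absolute error $O(\sqrt\gamma)$, which leaves smaller probabilities undetermined. Their Nagaev-type inequality bounds $\mathbb P(|v^\top\Delta_n|>x)$ by $C\gamma^{p-1}x^{-p}+2e^{-cx^2/\gamma}$ plus a transient, under $p$-th moment conditions. Their simulations show a change from Gaussian to polynomial decay. These results leave open the value of the probability, the location of the change, and whether the polynomial term has the right order.

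This paper answers these questions for regularly varying noise. For power tails of index $\alpha>2$, the answer is

$$\mathbb P(\Delta_n\notin D)\ \sim\ \mathbb P(\sqrt\gamma\,Y\notin D)+\gamma^{\alpha-1+m/2}\int_0^\infty\bar\nu\{y:\varphi_t(y)\notin D\}\,dt. \tag{2}$$

Here $Y$ is the Gaussian limit and $\varphi_t$ is the gradient flow. The measure $\bar\nu$ describes a large gradient evaluated at $\theta^*+\sqrt\gamma Y$. The exponent $m\ge0$ is the order at which the frequency of such gradients vanishes at $\theta^*$.

The perturbation $\sqrt\gamma Y$ matters for the following reason. A step that leaves the Gaussian bulk needs a gradient much larger than $\gamma^{-1/2}$. If a covariate vector $a$ has this size, then $a^\top\Delta$ is large even for a typical error $\Delta$. So the observations that create the tail are those for which $\nabla g(\theta,X)$ cannot be replaced by $\nabla g(\theta^*,X)$.

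### 1.1 Contributions

- **One formula for all thresholds.** Theorem 3.1 and Corollary 3.2 make (2) precise. They cover the central limit range, moderate deviations, the transition, and the range where the flow is nonlinear.
- **No strong convexity or stochastic Lipschitz condition.** Unregularized logistic and robust regression are included, as are non-convex objectives with a single attractor. For Lipschitz losses the far tail is heavier than the noise by one power.
- **An exact learning rate.** Corollary 3.3 identifies, to a factor $1+o(1)$, the largest $\gamma$ giving accuracy $x$ with probability $1-\delta$.
- **New exponents in regression.** Section 4 computes the law in five models. For least squares with heavy-tailed covariates, it also gives the small-$\gamma$ asymptotics of the stationary moment index.

### 1.2 Other related works

**Gaussian approximation and concentration.** The stationary Gaussian limit goes back to Pflug [1986]; see also Dieuleveut et al. [2020]. Wei et al. [2025], Wang et al. [2026] and Seo [2026] give rates with absolute errors. Zhu et al. [2022] prove Nagaev-type bounds for linear regression. Cramér-type moderate deviations for time averages of SGD appear in arXiv:2612.07081.

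**Tails on the whole axis.** For i.i.d. sums, the formula "Gaussian tail plus one jump" is due to A. V. Nagaev; see S. V. Nagaev [1979]. Peligrad et al. [2014] extend it to linear processes, which correspond to projections of (1) with quadratic $G$ and additive noise. Olvera-Cravioto et al. [2011] obtain a uniform transition for the M/G/1 queue.

**Heavy-tailed recursions.** The description of a rare event as one jump followed by a deterministic flow is used by Imkeller and Pavlyukevich [2006] and by Wang and Rhee [2023]. They work at a fixed spatial scale, with additive or factorized noise. The closest result for SGD is by Li et al. [2026]. They prove exact projected tail laws for tail index in $(1,2)$, with a shock transported by the linearized flow. In that setting there is no Gaussian component. The loss of one power under bounded drift is classical for random walks [Veraverbeke, 1977]. Power tails caused by multiplicative noise go back to Kesten [1973] and were studied for SGD by Gürbüzbalaban et al. [2021].

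### 1.3 Notation

We write $|\cdot|$ for Euclidean and operator norms, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, and $\nu(f)=\int f\,d\nu$. The standard normal tail is $\bar\Phi$. Constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model, unless a subscript says otherwise. Put

$$h(y)=\nabla G(\theta^*+y),\qquad \xi(y)=\nabla g(\theta^*+y,X)-h(y).$$

Then (1) reads $\Delta_k=\Delta_{k-1}-\gamma h(\Delta_{k-1})-\gamma\xi_k$, where $\xi_k$ is the noise at step $k$. Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$. For a convex set $D\ne\mathbb R^d$, let

$$x(D)=\inf\{|y|:y\notin D\}.$$

## 2 Assumptions and the jump measure

Fix $q\in[0,1]$, $\eta\in(0,1]$ and $\mu,L>0$. The speed of the flow at distance $r$, and its time scale there, are

$$\psi(r)=\min(r,r^q),\qquad \tau(r)=r/\psi(r)=\max(1,r^{1-q}).$$

**Assumption 2.1** (Attracting minimizer)**.** *The map $h$ is $L$-Lipschitz, and for all $y$,*

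$$\langle h(y),y\rangle\ge\mu|y|\psi(|y|),\qquad |h(y)|\le L\psi(|y|).$$

*With $A=\nabla^2G(\theta^*)$, we have $|h(y)-Ay|\le L|y|^{1+\eta}$ for $|y|\le1$. If $q<1$, then $G$ is convex.*

**Assumption 2.2** (Finite variance)**.** *For all $y$, $\mathbb E\xi(y)=0$ and $\|\xi(y)\|_{2+\eta}\le L(1+|y|)^q$. The matrix $S=\operatorname{Cov}\xi(0)$ is positive definite, and $|\operatorname{Cov}\xi(y)-S|\le L|y|^\eta$ for $|y|\le1$.*

When $S$ is nonsingular, the assumptions of Wei et al. [2025] with $p>2$ imply these two with $q=1$. Lipschitz losses have $q=0$. Let $\Gamma$ solve $A\Gamma+\Gamma A=S$, and let $Y\sim\mathcal N(0,\Gamma)$.

**Assumption 2.3** (Regular variation near the minimizer)**.** *There are $m\ge0$, $R\in(0,\infty]$ and $\bar F(u)=u^{-\alpha}\ell(u)$, with $\alpha>2+\eta$ and $\ell$ slowly varying, such that the following hold.*

*(a) For $|y|\le R$ and $u\ge L(1+|y|)$,*

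$$\mathbb P(|\xi(y)|>u)\le L\big((|y|\wedge1)+1/u\big)^m\bar F(u).$$

*(b) For almost every unit vector $\omega$ there is a measure $\nu_\omega$ on $\mathbb R^d\setminus\{0\}$ such that, for every bounded Lipschitz $f$ vanishing near $0$,*

$$\frac{\mathbb Ef(-\xi(y)/u)}{|y|^m\bar F(u)}\to\nu_\omega(f)\quad\text{as }y\to0,\quad y/|y|\to\omega,\quad u|y|\to\infty .$$

*(c) The measure $\bar\nu=\mathbb E\big[|Y|^m\nu_{Y/|Y|}\big]$ is nonzero.*

Since $\eta$ can be decreased, every $\alpha>2$ is allowed. Additive regularly varying noise has $m=0$, $R=\infty$, and $\nu_\omega$ equal to its tail measure. In general, (a) and (b) show that $\bar\nu(|y|>1)<\infty$ and $\bar\nu(sB)=s^{-\alpha}\bar\nu(B)$.

Let $\varphi_t$ be the flow of $\dot y=-h(y)$. Define the jump measure and its linearization by

$$\mathcal J(B)=\int_0^\infty\bar\nu\{y:\varphi_t(y)\in B\}\,dt,\qquad \mathcal J_0(B)=\int_0^\infty\bar\nu\{y:e^{-At}y\in B\}\,dt .$$

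Neither depends on $\gamma$, and $\mathcal J_0$ is homogeneous of order $-\alpha$. The radial speed of the flow lies between $\mu\psi$ and $L\psi$, so

$$\mathcal J(|y|>x)\asymp\int_x^\infty\frac{u^{-\alpha}}{\psi(u)}\,du\asymp x^{-\alpha}\tau(x). \tag{3}$$

For $x\ge\sqrt\gamma$, put

$$c_\gamma(x)=\gamma^{\alpha-1+m/2}\ell(x/\gamma),\qquad H(x)=c_\gamma(x)x^{-\alpha}\tau(x)=\gamma^{m/2-1}\bar F(x/\gamma)\tau(x).$$

For $x<\sqrt\gamma$, every term containing $c_\gamma(x)$ or $H(x)$ is defined to be zero.

## 3 The tail law

### 3.1 Uniform approximation

Our burn-in condition at distance $x$ is

$$n\gamma\ge\begin{cases}C_*\log\Theta,&q=1,\\ \Theta^{C_*},&q<1,\end{cases}\qquad \Theta=\frac{1+x+|\Delta_0|}{\gamma}, \tag{4}$$

where $C_*$ is a sufficiently large constant depending only on the model.

**Theorem 3.1** (Tail law at all thresholds)**.** *Suppose that Assumptions 2.1–2.3 hold. For every $\varepsilon\in(0,1/2)$ there is $\gamma_0>0$ with the following property. For all $\gamma\le\gamma_0$, all $\theta_0$, all convex $D\neq\mathbb R^d$ with $x=x(D)\le R$, and all $n$ satisfying (4),*

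$$\mathbb P(\Delta_n\notin D)\le(1+\varepsilon)\mathbb P(\sqrt\gamma Y\notin D)+c_\gamma(x)\,\mathcal J\big(((1-\varepsilon)D)^c\big)+\varepsilon H(x),$$

$$\mathbb P(\Delta_n\notin D)\ge(1-\varepsilon)\mathbb P(\sqrt\gamma Y\notin D)+c_\gamma(x)\,\mathcal J\big(((1+\varepsilon)D)^c\big)-\varepsilon H(x).$$

The threshold $\gamma_0$ does not depend on $\theta_0$. Letting $n\to\infty$ and integrating over $\theta_0$ therefore gives the same bounds for every stationary law.

**Corollary 3.2** (Relative error)**.** *Under the same assumptions, as $\gamma\to0$,*

$$\frac{\mathbb P(\Delta_n\notin D)}{\mathbb P(\sqrt\gamma Y\notin D)+c_\gamma(x)\mathcal J(D^c)}\to1. \tag{5}$$

*The convergence is uniform over $\theta_0$, over $n$ satisfying (4), and over $D$ with $x=x(D)\le R$ in each of the following classes.*

*(i) Balls centered at $0$ and, if $G$ is convex, the excess-risk sets $\{y:G(\theta^*+y)-G(\theta^*)\le l\}$.*

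*(ii) All convex sets $D\ne\mathbb R^d$, provided that $\bar\nu(v^\top y>0)>0$ for every $v\ne0$ and one of two conditions holds:*

- *$G$ is quadratic;*
- *$\bar\nu$ has a density, and $G\in C^2$ with $|\nabla^2G(\theta^*+y)|\lesssim1/\tau(|y|)$.*

*(iii) Any class of convex sets in which $x\to0$ uniformly and $\mathcal J_0(D^c)\gtrsim x^{-\alpha}$. Here $\mathcal J$ may be replaced by $\mathcal J_0$.*

**Remark** (Three regimes)**.** Take $\ell\equiv1$ and a unit vector $v$ with $c_v=\mathcal J_0(v^\top y>1)>0$. Put $\sigma_v^2=v^\top\Gamma v$. For $\sqrt\gamma\le x\to0$,

$$\mathbb P(v^\top\Delta_n>x)\sim\bar\Phi\Big(\frac{x}{\sigma_v\sqrt\gamma}\Big)+c_v\,\gamma^{\alpha-1+m/2}x^{-\alpha}.$$

The two terms are equal at

$$\frac{x^2}{\gamma\sigma_v^2}=(\alpha+m-2)\log\frac1\gamma+(\alpha-1)\log\log\frac1\gamma+O(1).$$

If $R=\infty$, then (3) gives $\mathbb P(|\Delta_n|>x)\asymp\gamma^{\alpha-1+m/2}x^{-(\alpha-1+q)}$ for all $x\ge1$. For Lipschitz losses, a stationary bound proportional to $x^{-p}$ is thus false when $\alpha-1<p<\alpha$, although the noise has $p$ moments.

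### 3.2 The largest admissible learning rate

**Corollary 3.3** (Accuracy and confidence)**.** *Suppose that Assumptions 2.1–2.3 hold with $\ell\equiv1$. Let $c_0=\mathcal J_0(|y|>1)$ and*

$$\gamma^*=\min\Big\{\frac{x^2}{2|\Gamma|\log(1/\delta)},\ \Big(\frac{\delta x^\alpha}{c_0}\Big)^{1/(\alpha-1+m/2)}\Big\}.$$

*Fix $\varepsilon\in(0,1)$, let $x$ and $\delta$ be small enough, and let $n$ satisfy (4). Then $\mathbb P(|\Delta_n|>x)<\delta$ for $\gamma=(1-\varepsilon)\gamma^*$, and $\mathbb P(|\Delta_n|>x)>\delta$ for $\gamma=(1+\varepsilon)\gamma^*$.*

**Remark** (Scope)**.** The dimension is fixed, and we give no rate for the convergence in (5). Objectives with several attractors are not covered.

## 4 Regression with heavy tails

Let $X=(a,b)$ with $\mathbb Eaa^\top$ positive definite, and let $\beta>2$. In models 1–3, $b=a^\top\theta^*+e$, where $e$ is symmetric, nondegenerate and independent of $a$.

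1. The loss is $(b-a^\top\theta)^2/2$, $a$ is bounded, and $\mathbb P(|e|>u)\sim cu^{-\beta}$.
2. The loss is $(b-a^\top\theta)^2/2$, $\beta>4$, and $e$ has a moment of order greater than $\beta$. The measures $u^\beta\mathbb P(|a|>u,\ a/|a|\in\cdot)$ converge weakly to a nonzero measure $\sigma$ with a density on the sphere.
3. The loss is $\log\cosh(b-a^\top\theta)$, and $a$ is multivariate $t_\beta$.

In models 4 and 5, $d\ge2$ and the loss is $\log(1+e^{-ba^\top\theta})$. The label $b=\pm1$ satisfies $\mathbb P(b\mid a)=\varsigma(ba^\top\theta^*)$, where $\varsigma(t)=1/(1+e^{-t})$.

4. The vector $a$ is multivariate $t_\beta$, and $\theta^*\ne0$.
5. The coordinates of $a$ are independent $t_\beta$ variables, and no coordinate of $\theta^*$ is zero.

**Proposition 4.1** (Exponents)**.** *These models satisfy Assumptions 2.1–2.3 with $\ell\equiv1$ and the parameters below. Models 1–3 also satisfy the conditions of Corollary 3.2(ii).*

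| Model | $\alpha$ | $m$ | $q$ | $R$ | Order of the jump term, $\sqrt\gamma\le x\le R\wedge1$ |
|---|---|---|---|---|---|
| 1 | $\beta$ | $0$ | $1$ | $\infty$ | $\gamma^{\beta-1}x^{-\beta}$ |
| 2 | $\beta/2$ | $\beta/2$ | $1$ | any finite value | $\gamma^{3\beta/4-1}x^{-\beta/2}$ |
| 3 | $\beta$ | $0$ | $0$ | $\infty$ | $\gamma^{\beta-1}x^{-\beta}$ |
| 4 | $\beta$ | $1$ | $0$ | $\infty$ | $\gamma^{\beta-1/2}x^{-\beta}$ |
| 5 | $2\beta$ | $1$ | $0$ | some $R>0$ | $\gamma^{2\beta-1/2}x^{-2\beta}$ |

**Remark** (Comparison with the Nagaev-type bound)**.** Model 5 with $\beta=3$ is the design simulated by Wei et al. [2025], who do not report $\theta^*$. If no coefficient vanishes, the polynomial term has order $\gamma^{11/2}x^{-6}$, far below their benchmark $\gamma^2x^{-3}$. In model 2, the recursion with noise frozen at $\theta^*$ has a jump term of order $\gamma^{\beta-1}x^{-\beta}$. The jump term of SGD itself is larger by the factor $(x/\sqrt\gamma)^{\beta/2}$.

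The restriction $R<\infty$ in model 2 cannot be removed, because the stationary law has slightly fewer than $\alpha$ moments. Let $\lambda_1$ be the largest eigenvalue of the operator on $L^2(\sigma)$ with kernel $\alpha\int_0^\infty|\omega^\top e^{-At}\omega'|^\alpha dt$.

**Proposition 4.2** (Moment index)**.** *In model 2, the stationary error $\Delta_\infty$ satisfies, as $\gamma\to0$,*

$$\sup\{s:\mathbb E|\Delta_\infty|^s<\infty\}=\alpha-(\lambda_1+o(1))\gamma^{\alpha-1}.$$

## A Technical Appendices

We first bound the tail up to constants, then compute the contributions of paths with no large step and with one large step. Throughout, $\gamma$ is small, and $o(1)$ refers to $\gamma\to0$ uniformly in $\theta_0$, $n$ and $D$. Set

$$\Lambda=\log(1/\gamma),\qquad \kappa=\eta/(30+2\alpha),$$

and fix an even integer $K$ with $\kappa(K-\alpha-1)>m+\alpha$.

Potter's bounds [Bingham et al., 1987, Theorem 1.5.6] give, for $\sqrt\gamma\le r\le s$,

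$$\Big(\frac rs\Big)^{\alpha+1}\lesssim\frac{\bar F(s/\gamma)}{\bar F(r/\gamma)}\lesssim\Big(\frac rs\Big)^{2+\eta},\qquad \Big(\frac rs\Big)^{\alpha+1}\lesssim\frac{H(s)}{H(r)}\lesssim\frac rs. \tag{6}$$

They also give $\gamma^{(m+\alpha)/2}\lesssim H(\sqrt\gamma)\lesssim\gamma^{(m+\eta)/2}$. By the choice of $K$,

$$\tau(r)(\sqrt\gamma/r)^K=o(H(r))\quad\text{uniformly in }r\ge\gamma^{1/2-\kappa}. \tag{7}$$

Assumption 2.1 implies that $|\varphi_t(y)|$ decreases in $t$, and that

$$|y-\gamma h(y)|^2\le\Big(1-\frac{\mu\gamma}{\tau(|y|)}\Big)|y|^2, \tag{8}$$

$$|\varphi_t(y)|>x/2\ \Longrightarrow\ |y|\ge\frac{\mu xt}{2\tau(x)}. \tag{9}$$

For every $x>0$, the maps $\varphi_t$ and $y\mapsto y-\gamma h(y)$ have Lipschitz constants at most $e^{Lt/\tau(x)}$ and $1+L\gamma/\tau(x)$. Indeed, either $\tau\equiv1$, or $G$ is convex and both maps are nonexpansive.

### A.1 An a priori tail bound

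Define

$$V_r(y)=\frac{(|y|/r)^K}{1+(|y|/r)^{K-2}},\qquad w(y)=1+\frac{|y|\wedge1}{\sqrt\gamma},\qquad b_r(y)=\Big(\frac{\sqrt\gamma}{r}\Big)^K+w(y)^m\frac{H(r)}{\tau(r)}.$$

We also write $V_r(s)$ for the value of $V_r$ at a vector of length $s$. Note that $b_r\lesssim1$ for $r\ge\sqrt\gamma$.

**Lemma A.1.** *For $\sqrt\gamma\le r\le R$ and all $y$,*

$$\mathbb EV_r\big(y-\gamma h(y)-\gamma\xi(y)\big)\le\Big(1-\frac{\mu\gamma}{2\tau(|y|)}\Big)V_r(y)+C\gamma b_r(y).$$

*Proof.* Since $V_r(s)/s^2$ increases in $s$, (8) gives

$$V_r(y-\gamma h(y))\le(1-\mu\gamma/\tau(|y|))V_r(y).$$

Expand $V_r$ around $y-\gamma h(y)$. The linear term has mean zero. The remainder is at most

$$C\gamma^2|\xi|^2r^{-2}\min\{1,(|y|+\gamma|\xi|)/r\}^{K-2}.$$

With $s=|y|\vee\sqrt\gamma$, this is at most

$$C\gamma^2|\xi|^2V_r(s)/s^2+CV_r(\gamma\xi)\mathbf 1\{\gamma|\xi|>s,\ |y|<r\}. \tag{10}$$

We have $(1+|y|)^{2q}\tau(|y|)/|y|^2\le4/(|y|\wedge1)^2$. So if $|y|\ge C_1\sqrt\gamma$ with $C_1$ large, the first term of (10) has mean at most $\mu\gamma V_r(y)/(2\tau(|y|))$. Otherwise its mean is $O(\gamma(\sqrt\gamma/r)^K)$.

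For $|y|<r$ and $t\ge s$, Assumption 2.3(a) gives $\mathbb P(\gamma|\xi|>t)\le L\gamma^{m/2}w(y)^m\bar F(t/\gamma)$. By (6), the second term of (10) has mean at most

$$C\gamma^{m/2}w(y)^m\Big[V_r(s)\bar F(s/\gamma)+\int_s^\infty V_r(t)\bar F(t/\gamma)\frac{dt}t\Big]\lesssim\gamma^{m/2}w(y)^m\bar F(r/\gamma).$$

The last expression equals $\gamma w(y)^mH(r)/\tau(r)$. ∎

**Lemma A.2.** *The constant $C_*$ can be chosen so that (4) implies the following. For all $k\ge n/4$, $M\ge1$ and $\sqrt\gamma\le r\le R\wedge(x\vee1)$,*

$$\mathbb Ew(\Delta_k)^{m+\eta/2}\lesssim1,$$

$$\mathbb P(|\Delta_k|>Mr)\lesssim\mathbb E\Big[1\wedge\frac{V_r(\Delta_k)}{M^2}\Big]\lesssim\tau(r)\Big(\frac{\sqrt\gamma}r\Big)^K+\frac{H(r)}M.$$

*Proof.* Put

$$a_j=M^2(1-\mu\gamma/2)^{-j}\ \text{ if }q=1,\qquad a_j=\Big(M+\frac{\mu\gamma j}{6\tau(r)}\Big)^2\ \text{ if }q<1.$$

If $V_r(y)<a_{j+1}$, then $\tau(|y|)\le\sqrt{2a_{j+1}}\,\tau(r)$. In both cases it follows that $1-\mu\gamma/(2\tau(|y|))\le a_j/a_{j+1}$. Apply Lemma A.1 at such states, and use the trivial bound $1$ at all others. This gives

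$$\mathbb E\Big[1\wedge\frac{V_r(\Delta_{k-j})}{a_j}\Big]\le\mathbb E\Big[1\wedge\frac{V_r(\Delta_{k-j-1})}{a_{j+1}}\Big]+\frac{C\gamma}{a_j}\mathbb Eb_r(\Delta_{k-j-1}).$$

Sum over $0\le j<k$, and note that $\sum_j\gamma/a_j\lesssim\tau(r)/M$.

The initial term and the terms with $j\ge k/2-1$ total $O(\Theta^2e^{-ck\gamma})$ if $q=1$, and $O(\Theta^4/(k\gamma))$ if $q<1$. This is at most $\Theta^{-K}\le(\sqrt\gamma/r)^K$ once $k$ satisfies (4) with a suitable constant $C_2$ in place of $C_*$.

Write $m'=m+\eta/2$ and $\mathcal M_k=\sup_{i\ge k}\mathbb Ew(\Delta_i)^{m'}$. For such $k$ we have shown that

$$\mathbb E\big[1\wedge V_r(\Delta_k)/M^2\big]\lesssim\tau(r)(\sqrt\gamma/r)^K+\mathcal M_{k/2}H(r)/M. \tag{11}$$

Take $M=1$ and use $H(r)\lesssim\gamma^{(m+\eta)/2}$. Then

$$\mathbb Ew(\Delta_k)^{m'}\lesssim1+\gamma^{-m'/2}\int_{\sqrt\gamma}^{R\wedge1}r^{m'-1}\mathbb P(|\Delta_k|>r)\,dr\lesssim1+\gamma^{\eta/4}\mathcal M_{k/2}.$$

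Thus $\mathcal M_k\lesssim1+\gamma^{\eta/4}\mathcal M_{k/2}$, while always $\mathcal M_k\lesssim\gamma^{-m'/2}$. After $\lceil2m'/\eta\rceil$ doublings of $k$ we obtain $\mathcal M_k\lesssim1$. Enlarge $C_*$ accordingly and substitute in (11). ∎

Call an event $E\in\mathcal F_{k-1}$ *localized* if $|\Delta_{k-1}|\le R\wedge(x\vee1)$ on $E$. For such an event, $k\ge n/2$ and $s\ge\sqrt\gamma(x\vee1)$, Assumption 2.3(a), Lemma A.2 and Hölder's inequality give

$$\mathbb P(E,\ \gamma|\xi_k|>s)\lesssim\gamma^{m/2}\bar F(s/\gamma)\,\mathbb P(E)^c. \tag{12}$$

### A.2 Paths without a large step

Put $W_k=\Delta_k/\sqrt\gamma$, $U_k=-\sqrt\gamma\xi_k$ and $Q=I-\gamma A$. Let $N_0=\lceil\Lambda/(\mu\gamma)\rceil$, so that $|Q^{N_0}|\le\gamma$. We take $C_*$ large enough that $N_0\le n/4$. Let

$$\zeta=\min\{k\ge1:|U_k|>1\}.$$

**Lemma A.3.** *The following hold uniformly over starting points with $|W_0|\le\gamma^{-3\kappa}$.*

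*(a) $\mathbb P(\zeta\le N_0)\lesssim\Lambda\gamma^{\eta/2}$. For $k\le N_0$ and $0\le s\le\Lambda$,*

$$\mathbb P(\zeta>k,\ |W_k-Q^kW_0|>s)\lesssim e^{-cs^2}.$$

*(b) Uniformly over convex $D$,*

$$\mathbb P(\zeta>N_0,\ W_{N_0}\notin D)=(1+o(1))\mathbb P(Y\notin D)+O(e^{-c\Lambda^2}).$$

*Proof.* We use Lindeberg's replacement method with exponential weights. Write $N=N_0$. Let $B_k$ be the event that $\zeta>k$ and $|W_j|\le2\gamma^{-3\kappa}$ for all $j<k$. On $B_k$, Assumption 2.1 gives

$$W_k=Q^kW_0+\sum_{j\le k}Q^{k-j}U_j+O(\gamma^{\eta/2-6\kappa}). \tag{13}$$

*One step.* Suppose that $|W_{k-1}|\le2\gamma^{-3\kappa}$, and condition on $\mathcal F_{k-1}$. Put $I_k=\mathbf 1\{|U_k|\le1\}$. By Assumption 2.2, each of

$$1-\mathbb EI_k,\qquad|\mathbb EU_kI_k|,\qquad\mathbb E|U_k|^3I_k$$

is $O(\gamma^{1+\eta/2})$, and $|\mathbb EU_kU_k^\top I_k-\gamma S|\lesssim\gamma^{1+\eta/4}$. Let $Z\sim\mathcal N(0,S)$. If $|\nabla^jf(y)|\le e^{\kappa\Lambda|y|}$ for $0\le j\le3$, then Taylor's formula yields

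$$\big|\mathbb E[f(U_k)I_k\mid\mathcal F_{k-1}]-\mathbb Ef(\sqrt\gamma Z)\big|\lesssim\gamma^{1+\eta/4}. \tag{14}$$

Apply (14) to exponentials, and use $N\Lambda^3\gamma^{1+\eta/4}\to0$. For $k\le N$ and deterministic vectors with $|\lambda_j|\le\kappa\Lambda$, we get

$$\mathbb E\Big[\exp\Big(\sum_{j\le k}\lambda_j^\top U_j\Big);B_k\Big]\le2\exp\Big(\frac\gamma2\sum_{j\le k}\lambda_j^\top S\lambda_j\Big). \tag{15}$$

*Part (a).* By (13), (15) and Chernoff's bound in each coordinate,

$$\mathbb P(B_k,\ |W_k-Q^kW_0|>s)\lesssim e^{-cs^2}\quad\text{for }s\le\Lambda.$$

A union bound over $k\le N$ shows that $|W|$ exceeds $2\gamma^{-3\kappa}$ before time $\zeta$ with probability $O(e^{-c\Lambda^2})$. Until such an exit, a large step has conditional probability $O(\gamma^{1+\eta/2})$ at each time. Both claims follow.

*Part (b).* Let $z=\inf_{y\notin D}|\Gamma^{-1/2}y|$. If $z\ge c_1\Lambda$, both probabilities are $O(e^{-c\Lambda^2})$ by (a). So assume $z\le c_1\Lambda$, with $c_1$ small. The set $D^c$ contains an open half-space at distance $z$ in this metric. Hence $\mathbb P(Y\notin D)\gtrsim e^{-z^2/2}/\Lambda$.

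By mollification, choose smooth $f^\pm:\mathbb R^d\to[0,1]$ with three properties:

- $f^-(y')\le\mathbf 1_{D^c}(y)\le f^+(y')$ whenever $|y-y'|\le\gamma^\kappa$;
- $f^\pm=\mathbf 1_{D^c}$ at distance more than $3\gamma^\kappa$ from $\partial D$;
- $|\nabla^jf^\pm|\lesssim\gamma^{-j\kappa}$ for $j\le3$.

Let $f$ be either function. By convexity, the $3\gamma^\kappa$-neighborhood of $\partial D$ has volume $O(\gamma^\kappa r^{d-1})$ in a ball of radius $r\ge1$. This neighborhood and the support of $f$ lie in $\{|\Gamma^{-1/2}y|\ge z-C\gamma^\kappa\}$. Therefore

$$|\mathbb Ef(Y)-\mathbb P(Y\notin D)|\lesssim\gamma^\kappa\Lambda^de^{-z^2/2}=o(\mathbb P(Y\notin D)).$$

Let $\varpi$ be the law of $z\Gamma^{-1/2}\omega$, with $\omega$ uniform on the sphere. On its support, $|\lambda|\le\kappa\Lambda$ and $\lambda^\top\Gamma\lambda=z^2$. Restricting $\omega$ to a cap of radius $1/(1+z)$ shows that $\int e^{\lambda^\top y-z^2}\varpi(d\lambda)\gtrsim\Lambda^{-d}$ on the support of $f$. Hence

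$$|\nabla^jf(y)|\lesssim\gamma^{-4\kappa}\int e^{\lambda^\top y-z^2}\varpi(d\lambda),\qquad0\le j\le3. \tag{16}$$

Define

$$T_k=\sum_{j\le k}Q^{N-j}U_j,\qquad\Gamma_k=\gamma\sum_{0\le j<k}Q^jSQ^j,\qquad f_k(y)=\mathbb Ef\big(y+\mathcal N(0,\Gamma_{N-k})\big).$$

The identity $\Gamma_{k+1}-\Gamma=Q(\Gamma_k-\Gamma)Q+\gamma^2A\Gamma A$, also used by Wei et al. [2025], gives $|\Gamma_N-\Gamma|\lesssim\gamma$.

Apply (14) to $y\mapsto f_k(T_{k-1}+Q^{N-k}y)$, whose mean at $y=\sqrt\gamma Z$ is $f_{k-1}(T_{k-1})$. Bound its derivatives by (16), and take expectations using (15). The result is

$$\big|\mathbb E[f_k(T_k);B_k]-\mathbb E[f_{k-1}(T_{k-1});B_{k-1}]\big|\lesssim\gamma^{1+\eta/4-4\kappa}e^{-z^2/2}+e^{-c\Lambda^2}.$$

The last term accounts for an exit at time $k-1$. The sum over $k\le N$ is $o(\mathbb P(Y\notin D))+O(e^{-c\Lambda^2})$.

The Gaussian densities with covariances $\Gamma_N$ and $\Gamma$ have ratio $1+o(1)$ on $\{|y|\le\Lambda\}$. So $f_0(0)=(1+o(1))\mathbb Ef(Y)+O(e^{-c\Lambda^2})$. Finally, (13) gives $|W_N-T_N|\le\gamma^\kappa$ on $B_N$. Using $f^+$ and $f^-$ in turn proves (b). ∎

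Lemmas A.2 and A.3 imply that $W_k$ converges in law to $Y$, uniformly over $k\ge n/2$.

### A.3 The contribution of one large step

**Lemma A.4.** *Fix $\varepsilon>0$ and $T\ge2/\mu$. Suppose that (4) holds, $x/\sqrt\gamma\to\infty$, and $T\tau(x)/\gamma\le N\le n/4$. Let $E_k\in\mathcal F_{k-1}$, for $n-N<k\le n$, be localized events with $\min_k\mathbb P(E_k)\to1$. Let $f:\mathbb R^d\to[0,1]$ be $(\varepsilon x)^{-1}$-Lipschitz and vanish on $\{|y|\le x/2\}$. Then*

$$\sum_{k=n-N+1}^n\mathbb E\big[f(\varphi_{(n-k)\gamma}(-\gamma\xi_k));E_k\big]=c_\gamma(x)\mathcal J(f)+\big(O(1/T)+o(1)\big)H(x).$$

*Proof.* Write $t=(n-k)\gamma$. If $t>T\tau(x)$, then (9), (12) and (6) bound the $k$-th term by $C\gamma H(x)\tau(x)/t^2$. These terms sum to $O(H(x)/T)$. By (9), the same bound holds for the corresponding part of the time integral in $c_\gamma(x)\mathcal J(f)$.

For $t\le T\tau(x)$, put $\tilde f(y)=f(\varphi_t(xy))$. These functions are bounded, vanish on $\{|y|\le1/2\}$, and are $e^{LT}/\varepsilon$-Lipschitz. We claim that, uniformly,

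$$\mathbb E[\tilde f(-\gamma\xi_k/x);E_k]=\gamma^{m/2}\bar F(x/\gamma)\big(\bar\nu(\tilde f)+o(1)\big). \tag{17}$$

By Arzelà–Ascoli, it suffices to prove (17) along sequences on which $\tilde f$ converges locally uniformly to some $f_\infty$. Define

$$\Psi(v)=\frac{\mathbb E\tilde f(-\gamma\xi(\sqrt\gamma v)/x)}{\gamma^{m/2}\bar F(x/\gamma)}.$$

Apply Assumption 2.3(b) with $y=\sqrt\gamma v$ and $u=x/\gamma$. For almost every $v_0$,

$$\Psi(v)\to|v_0|^m\nu_{v_0/|v_0|}(f_\infty)\quad\text{as }\gamma\to0,\ v\to v_0.$$

Here Assumption 2.3(a) and (6) control large values of $\gamma|\xi|/x$, which justifies replacing $\tilde f$ by $f_\infty$.

On $E_k$ we have $\Psi(W_{k-1})\lesssim w(\Delta_{k-1})^m$, and this is uniformly integrable by Lemma A.2. Since $W_{k-1}$ converges in law to $Y$, the extended continuous mapping theorem gives $\mathbb E[\Psi(W_{k-1});E_k]\to\bar\nu(f_\infty)$. Also $\bar\nu(\tilde f)\to\bar\nu(f_\infty)$. This proves (17).

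By homogeneity, the right side of (17) equals

$$\gamma c_\gamma(x)\bar\nu(f\circ\varphi_t)+o(\gamma H(x)/\tau(x)).$$

Sum over $k$. Since $|\varphi_t(y)-\varphi_{t'}(y)|\le L|t-t'||y|$, the Riemann sum differs from the integral by $o(H(x))$. ∎

**Lemma A.5.** *If $\Delta_0=y$ with $|y|\le2Mx$, and $k\gamma\le2T\tau(x)$, then*

$$\mathbb E|\Delta_k-\varphi_{k\gamma}(y)|^2\le C_{M,T}\,\gamma(1+x^2).$$

*Proof.* Let $y_k$ be deterministic gradient descent from $y$. Along the flow, one Euler step has error at most $L^2\gamma^2\psi(2Mx)$. Hence $|y_k-\varphi_{k\gamma}(y)|\le C_{M,T}\gamma x$.

Put $e_k=\Delta_k-y_k$. Since $|y_k|\le2Mx$,

$$(1+|\Delta_k|)^{2q}\le C_M(1+x^2+|e_k|^2)/\tau(x).$$

The noise is centered, so

$$\mathbb E|e_k|^2\le\big(1+C_M\gamma/\tau(x)\big)\mathbb E|e_{k-1}|^2+C_M\gamma^2(1+x^2)/\tau(x).$$

Iterating proves the claim. ∎

### A.4 Proof of Theorem 3.1

Fix $\varepsilon\le1/8$. It suffices to prove the theorem with $4\varepsilon$ in place of $\varepsilon$. Put $z=x/\sqrt\gamma$.

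For $x>0$, the gauge $p_D(y)=\inf\{t>0:y\in tD\}$ is $1/x$-Lipschitz. Let $f_+$ increase linearly from $0$ to $1$ as $p_D$ goes from $1-4\varepsilon$ to $1-3\varepsilon$, and be constant outside this range. Let $f_-$ do the same between $1+3\varepsilon$ and $1+4\varepsilon$. Both functions satisfy the conditions of Lemma A.4. Moreover,

$$f_-(y')\le\mathbf 1_{D^c}(y)\le f_+(y')\quad\text{if }|y-y'|\le3\varepsilon x, \tag{18}$$

$$\mathcal J(f_-)\ge\mathcal J\big(((1+4\varepsilon)D)^c\big),\qquad\mathcal J(f_+)\le\mathcal J\big(((1-4\varepsilon)D)^c\big). \tag{19}$$

In each case below we consider the last $N$ steps, and relabel the times $n-N,\dots,n$ as $0,\dots,N$.

**Case 1: $z\le\gamma^{-\kappa}$.** Take $N=N_0$ and $E_0=\{|W_0|\le\gamma^{-2\kappa}\}$. By Lemma A.2, (6) and (7),

$$\mathbb P(E_0^c)\lesssim H(\gamma^{1/2-2\kappa})\lesssim\gamma^\kappa H(x\vee\sqrt\gamma).$$

By Lemma A.3(b),

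$$\mathbb P(E_0,\ \zeta>N,\ \Delta_N\notin D)=(1+o(1))\mathbb P(\sqrt\gamma Y\notin D)+o(H(x\vee\sqrt\gamma)). \tag{20}$$

Suppose first that $z\le c_2\sqrt\Lambda$, with $c_2$ small. Then $\mathbb P(\sqrt\gamma Y\notin D)\ge\gamma^{\eta/4}$. On the other hand, $\mathbb P(E_0,\zeta\le N)$, $H(x\vee\sqrt\gamma)$ and all jump terms in the theorem are $O(\Lambda\gamma^{\eta/2})$. The theorem follows in this range.

Now let $z>c_2\sqrt\Lambda$ and put $s=\min(\varepsilon z,\Lambda)$. Since $H(\sqrt\gamma)\lesssim z^{\alpha+1}H(x)$ and $(\alpha+1)\kappa<\eta/2$,

$$\Lambda H(\sqrt\gamma)\big(e^{-cs^2}+\Lambda\gamma^{\eta/2}\big)+Ne^{-c\Lambda^2}+\Lambda H(\gamma^{1/2-2\kappa})=o(H(x)). \tag{21}$$

For $1\le k\le N$, define

$$E_k=E_0\cap\{\zeta\ge k,\ |W_{k-1}-Q^{k-1}W_0|\le s\}.$$

These events are localized, and their probabilities tend to one. We discard three families of paths from $E_0\cap\{\zeta\le N\}$.

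1. Paths with $\zeta=k$ on which $E_k$ fails. By Lemma A.3(a), a deviation larger than $\Lambda$ at time $k-1$ has probability $O(e^{-c\Lambda^2})$. By that lemma and (12), a deviation in $(s,\Lambda]$ followed by a large step has probability $O(\gamma H(\sqrt\gamma)e^{-cs^2})$.
2. Paths in $E_k$ with $|U_k|>\gamma^{-2\kappa}$. By (12), these have probability $O(\gamma H(\gamma^{1/2-2\kappa}))$.
3. Paths in $E_k$ with $1<|U_k|\le\gamma^{-2\kappa}$ and $|W_N-Q^{N-k}W_k|>s$. Here $|W_k|\le\gamma^{-3\kappa}$, so Lemma A.3(a) applies from time $k$. With (12), these have probability $O(\gamma H(\sqrt\gamma)(e^{-cs^2}+\Lambda\gamma^{\eta/2}))$.

Summed over $k$, all three families have probability $o(H(x))$ by (21).

On each remaining path with $\zeta=k$, we have $|W_N-Q^{N-k}U_k|\le2s+o(1)$. Variation of constants gives

$$|Q^jy-\varphi_{j\gamma}(y)|\lesssim\gamma|y|+|y|^{1+\eta},$$

which is $o(\sqrt\gamma)$ for $|y|\le\gamma^{1/2-2\kappa}$. Hence $|\Delta_N-\varphi_{(N-k)\gamma}(-\gamma\xi_k)|\le3\varepsilon x$ on these paths.

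Also, $f_\pm(\varphi_t(-\gamma\xi_k))>0$ forces $|U_k|>1$, and thus $\zeta=k$ on $E_k$. By (18), $\mathbb P(E_0,\zeta\le N,\Delta_N\notin D)$ therefore lies, up to $o(H(x))$, between the two sums

$$\sum_{k=1}^N\mathbb E\big[f_\pm(\varphi_{(N-k)\gamma}(-\gamma\xi_k));E_k\big]. \tag{22}$$

Apply Lemma A.4 with $T$ large, and then use (19) and (20). This finishes Case 1.

**Case 2: $z>\gamma^{-\kappa}$.** The Gaussian term is $o(H(x))$ by (7). Fix $M\ge1$ and put

$$T=4M/\mu,\qquad N=\lceil T\tau(x)/\gamma\rceil,\qquad\varepsilon'=\varepsilon e^{-LT}.$$

Then $N\le n/4$ for small $\gamma$. Let $\chi$ be the first $k\ge0$ with $|\Delta_k|>\varepsilon'x$.

By Lemma A.1, $V_x(\Delta_k)-C\gamma\sum_{j<k}b_x(\Delta_j)$ is a supermartingale. Use optional stopping conditionally on $\Delta_0$, followed by Lemma A.2 and (7). This gives

$$\mathbb P(\chi\le N)\le C_{\varepsilon'}\Big(\mathbb E[1\wedge V_x(\Delta_0)]+\gamma\sum_{j<N}\mathbb Eb_x(\Delta_j)\Big)\le C_{\varepsilon,M}H(x). \tag{23}$$

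In particular, the localized events $E_k=\{\chi\ge k\}$, $1\le k\le N$, have probabilities tending to one. By Lemma A.2 and (12),

$$\mathbb P(|\Delta_0|>Mx)+\sum_{k=1}^N\mathbb P(E_k,\ \gamma|\xi_k|>Mx)\lesssim\big(M^{-1}+TM^{-2}+o(1)\big)H(x).$$

Discard these paths, at a cost of $(O(1/M)+o(1))H(x)$. On the remaining paths with $\chi\le N$, we have $|\Delta_\chi|\le2Mx$. Since $\gamma(1+x^2)/x^2\to0$, Lemma A.5 shows that, with conditional probability $1-o(1)$,

$$|\Delta_N-\varphi_{(N-\chi)\gamma}(\Delta_\chi)|\le\varepsilon x.$$

By (23), the exceptions have probability $o(H(x))$. Outside them there are three possibilities.

- If $\chi>N$, then $\Delta_N\in D$.
- If $\chi=0$, then (9) gives $|\varphi_{N\gamma}(\Delta_0)|\le x/2$, so again $\Delta_N\in D$.
- If $\chi=k\in[1,N]$, then (8) gives $|\Delta_k+\gamma\xi_k|\le\varepsilon'x$. Hence $|\Delta_N-\varphi_{(N-k)\gamma}(-\gamma\xi_k)|\le2\varepsilon x$.

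On $E_k$, a positive value of $f_\pm(\varphi_t(-\gamma\xi_k))$ forces $\chi=k$. By (18), $\mathbb P(\Delta_N\notin D)$ thus lies between the sums (22), up to $(O(1/M)+o(1))H(x)$. Apply Lemma A.4 and (19), choosing first $M$ large and then $\gamma$ small. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 3.2.* For (i) and (ii), it suffices to check two facts uniformly over $D$:

$$\mathcal J(D^c)\gtrsim x^{-\alpha}\tau(x),\qquad\frac{\mathcal J(|p_D-1|\le\varepsilon)}{x^{-\alpha}\tau(x)}\to0\ \text{ as }\varepsilon\to0.$$

(i) These sets lie in a ball of radius $Cx$, so the first fact follows from (3). Within the shell $\{|p_D-1|\le\varepsilon\}$ of a ball, the radius varies by $2\varepsilon x$ and decreases along the flow at rate at least $c\psi(x)$. Within the shell of an excess-risk set, $G$ varies by $O(\varepsilon x\psi(x))$ and decreases at rate $|h|^2\gtrsim\psi(x)^2$. In both cases a trajectory spends time $O(\varepsilon\tau(x))$ in the shell. The trajectories that meet it have $\bar\nu$-measure $O(x^{-\alpha})$.

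(ii) The set $D^c$ contains $\{v^\top y>x\}$ for some unit vector $v$. By compactness of the sphere, $\inf_v\bar\nu(v^\top y>2,\ |y|<C)>0$ for some $C$. After scaling by $x$, these starting points stay in the half-space for time at least $c\tau(x)$. This proves the first fact.

For quadratic $G$, the second fact follows from the homogeneity of $\mathcal J=\mathcal J_0$. Otherwise, discard times beyond $T\tau(x)$ and starting points beyond $Mx$. By (9), this costs $O(T^{1-\alpha}+TM^{-\alpha})x^{-\alpha}\tau(x)$. In polar coordinates, the shell has volume $O(\varepsilon(Mx)^d)$ within the ball of radius $Mx$. Trajectories ending there have stayed in $\{|y|\ge x/2\}$. So the Hessian bound and Liouville's formula show that the preimage under $\varphi_t$ has volume at most $C_{M,T}\varepsilon x^d$. Rescale by $x$ and use the absolute continuity of $\bar\nu$.

(iii) Truncate both $\mathcal J$ and $\mathcal J_0$ in the same way. On the remaining set, $|\varphi_t(y)-e^{-At}y|\lesssim|y|^{1+\eta}=o(x)$. Since $p_D$ is $1/x$-Lipschitz and $\mathcal J_0$ is homogeneous,

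$$\mathcal J\big(((1\pm\varepsilon)D)^c\big)=\mathcal J_0(D^c)+(O(\varepsilon)+o(1))x^{-\alpha}.$$

Theorem 3.1 now gives the claim. ∎

*Proof of Corollary 3.3.* Here $x/\sqrt\gamma\to\infty$, so Corollary 3.2(iii) gives

$$\mathbb P(|\Delta_n|>x)=\exp\Big(-\frac{(1+o(1))x^2}{2|\Gamma|\gamma}\Big)+(1+o(1))c_0\gamma^{\alpha-1+m/2}x^{-\alpha}.$$

At $\gamma=(1-\varepsilon)\gamma^*$, the first term is $o(\delta)$ and the second is at most $(1-\varepsilon+o(1))\delta$. At $\gamma=(1+\varepsilon)\gamma^*$, the term corresponding to the minimum in $\gamma^*$ exceeds $\delta$. ∎

### A.6 Proofs for the regression models

*Proof of Proposition 4.1.* In models 1 and 2, $-\xi(y)=ae-(aa^\top-A)y$, and Assumptions 2.1 and 2.2 are immediate.

In models 3–5, $|\nabla g|\le|a|$, and $G$ is convex with a bounded, positive definite Hessian. The Hessian and the noise covariance differ from their values at $\theta^*$ by

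$$O\big(\mathbb E|a|^2\min(1,|a||y|)\big)=O(|y|^\eta),\qquad 2+\eta<\beta.$$

So both assumptions hold with $q=0$. Since $h$ is bounded in these three models, Assumption 2.3 can be checked with $\nabla g$ in place of $\xi$.

*Model 1.* If $u\ge L(1+|y|)$ with $L$ large, then $|\xi(y)|>u$ implies $|ae|>u/2$. The limit $\nu_\omega$ is the tail measure of $ae$. It is symmetric and is not carried by a hyperplane, so it charges every open half-space through $0$.

*Model 2.* For bounded $y$,

$$\mathbb P(|\xi(y)|>u)\lesssim(|y|/u)^{\beta/2}+u^{-\beta},$$

which gives (a). The second term comes from $ae$ and is negligible when $u|y|\to\infty$. Rescaling $a$ by $\sqrt{u/|y|}$ shows that $\nu_\omega$ is the image of the tail measure of $a$ under $a\mapsto-a(a^\top\omega)$. Again $\bar\nu$ is symmetric and is not carried by a hyperplane.

*Model 3.* Here $-\nabla g=a\tanh(e-a^\top y)$, which gives (a). The limit $\nu_\omega$ is the image of the tail measure of $a$ under $a\mapsto-a\operatorname{sign}(a^\top\omega)$. By symmetry, $\bar\nu$ is the tail measure of $a$ itself, which has a positive density. If $p$ is the density of $a$, the integrals of $|a|^2p(a)$ over hyperplanes are uniformly bounded. Since $\tanh'$ is integrable, $|\nabla^2G(\theta^*+y)|\lesssim1/|y|$.

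*Models 4 and 5.* Let $p$ be the density of $a$. The vector $v=ba$ has density $2p(v)\varsigma(v^\top\theta^*)$, and $-\nabla g=v\,\varsigma(-v^\top\theta)$. Let $P_t$ be the measure with surface density $p/|\theta^*|$ on the hyperplane $\{v^\top\theta^*=t\}$. We claim that, for some $c_3>0$,

$$P_t(|v|>s)\lesssim s^{-\alpha-1}\quad\text{for }s\ge1,\ |t|\le c_3s. \tag{24}$$

We also claim that, away from the origin, $s^{\alpha+1}P_t(s\,\cdot)$ converges weakly to a nonzero measure $P_\infty$ as $s\to\infty$ and $t/s\to0$.

In model 4, both claims follow because $p$ is asymptotically homogeneous of degree $-\beta-d$.

In model 5, take $c_3$ small. Then $|v|>s$ and $|v^\top\theta^*|\le c_3s$ force two coordinates to exceed $cs$ in absolute value. Eliminate one of them using the equation $v^\top\theta^*=t$. Its density contributes $O(s^{-\beta-1})$, and the tail probability of the other contributes $O(s^{-\beta})$. This proves (24). Three large coordinates contribute only $O(s^{-3\beta-1})$. Write $k_\beta|r|^{-\beta-1}$ for the asymptotic $t_\beta$ density. Then $P_\infty$ is the sum over $i<j$ of the measures

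$$k_\beta^2|v_iv_j|^{-\beta-1}\,dv_i/|\theta_j^*|$$

on the lines where $\theta_i^*v_i+\theta_j^*v_j=0$ and all other coordinates vanish.

To verify (a), consider the shell $2^ju<|v|\le2^{j+1}u$, $j\ge0$. There $|\nabla g|>u$ forces $t=v^\top\theta^*<j+1+2^{j+1}u|y|$. For $|y|\le c_3/4$ and large $u$, (24) bounds the probability of this part by

$$C(2^ju)^{-\alpha-1}(j+2+2^ju|y|)+2e^{-c_32^ju}.$$

Summing over $j$ gives (a) with $m=1$ and $R=c_3/4$. In model 4, the bound $\mathbb P(|a|>u)\lesssim u^{-\beta}$ covers all larger $|y|$.

To verify (b), write

$$\mathbb Ef(-\nabla g/u)=2\int\varsigma(t)\int f\big(v\,\varsigma(-t-v^\top y)/u\big)P_t(dv)\,dt.$$

Substitute $v=uv'$ and $t=u|y|t'$. The shell estimate lets us restrict to bounded $v'$. The integrand then vanishes for large $t'$, and $t'<0$ contributes $o(|y|u^{-\alpha})$. The two sigmoids converge to $\mathbf 1\{t'>0\}$ and $\mathbf 1\{t'<-v'^\top\omega\}$. Dominated convergence gives

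$$\nu_\omega(dv)=2(-v^\top\omega)_+P_\infty(dv).$$

Finally, $A=S$ in these models, so $\Gamma=I/2$ and $\bar\nu(dv)=\pi^{-1/2}|v|P_\infty(dv)\ne0$. ∎

*Proof of Proposition 4.2.* For small $\gamma$ the recursion contracts in mean square, so it has a unique stationary law. The kernel is symmetric, continuous and nonnegative, so $\lambda_1$ has a continuous eigenfunction $\phi\ge0$. Fix $\lambda>0$, put $s=\alpha-\lambda\gamma^{\alpha-1}$, and define

$$U(y)=\int|\omega^\top y|^s\phi(\omega)\,\sigma(d\omega),\qquad V(y)=\int_0^\infty U(e^{-At}y)\,dt.$$

Because $\sigma$ has a density, $U^{1/s}$ and $V^{1/s}$ are norms, uniformly equivalent to $|\cdot|$. Also $\nabla V(y)^\top Ay=U(y)$, and $\alpha V(\omega)=\lambda_1\phi(\omega)+o(1)$ on the sphere.

For $|y|=1$ and any $v$,

$$|V(y+v)-V(y)-\nabla V(y)^\top v-V(v)|\lesssim|v|^2+|v|^{2\vee(\alpha-1)}.$$

Take $v=-\gamma aa^\top y$. The right side then has mean $O(\gamma^2)$, so

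$$\mathbb EV((I-\gamma aa^\top)y)=V(y)-\gamma U(y)+\gamma^s\mathbb EV(aa^\top y)+O(\gamma^2).$$

Integrating the tail of $|a|^2$ shows that $(\alpha-s)\mathbb E[|a|^{2s}f(a/|a|)]\to\alpha\sigma(f)$, uniformly over bounded equicontinuous families of functions $f$. Apply this to $f(\omega)=|\omega^\top y|^sV(\omega)$, and use $\gamma^{s-\alpha}\to1$. By homogeneity, uniformly in $y$,

$$\mathbb EV((I-\gamma aa^\top)y)=V(y)+\gamma\big(\lambda_1/\lambda-1+o(1)\big)U(y).$$

If $\lambda>\lambda_1$, this is a strict contraction, and Minkowski's inequality gives $\mathbb E|\Delta_\infty|^s<\infty$.

If $\lambda<\lambda_1$, apply Jensen's inequality to the centered term $\gamma ae$. Stationarity then gives $\mathbb EV(\Delta_\infty)\ge(1+c\gamma)\mathbb EV(\Delta_\infty)$. Since $\Delta_\infty$ is not identically zero, this moment is infinite. ∎
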